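# Optimal Information-theoretical Bounds for Semi-supervised Learning under Covariate-shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminian et al. (2022a) bound the expected generalization error of semi-supervised learning under covariate-shift. Their bound adds the KL divergence $D$ between the feature distributions to the mutual information per labeled sample, so label noise incurs a penalty that never vanishes. We show, under the same assumptions, that this penalty can be removed. The error equals a bias that does not involve the label noise, plus a remainder in which the shift *multiplies* the mutual information. We determine the smallest valid multiplier for every pair of feature distributions and every sample size. Its worst-case value at divergence $D$ is the root $v\ge1$ of $v-1-\log v=2D$. A second bound is never larger than the original one, can be smaller by an unbounded factor, and is within a factor $9/2$ of the worst-case error for all values of the parameters. Both results come from a sharp inequality for the conditional cumulant generating function of a sub-Gaussian variable.

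## 1 INTRODUCTION

A semi-supervised learning (SSL) algorithm is trained on $n$ labeled and $m$ unlabeled points. Under covariate-shift, the labeled features follow a distribution $\mu_X^l$, the unlabeled and test features follow another distribution $\mu_X^u$, and the law of the label given the feature does not change.

The main theorem of Aminian et al. (2022a) bounds the expected generalization error in this setting. Let $D=D(\mu_X^l\|\mu_X^u)$, and let $I$ be the mutual information between the hypothesis and the labeled sample. The supervised part of their bound is
$$\sigma_l\sqrt{2\,(D+I/n)},$$
where $\sigma_l$ is the sub-Gaussian parameter of the loss under the test distribution.

Because only the features move, one expects the permanent cost of the shift to depend only on the label-averaged loss. The parameter $\sigma_c$ of that loss can be far smaller than $\sigma_l$. The obstacle is that nothing is assumed about the loss under the training distribution, where it can have an infinite third moment even though $D<\infty$. The bound of Xu and Raginsky (2017) therefore cannot be applied to the labeled sample. We show that it holds anyway once its variance parameter is multiplied by a suitable factor. This replaces the expression above by
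$$\sigma_c\sqrt{2D}+\sigma_l\sqrt{2\,v(D)\,I/n}.$$

The paper makes four contributions:

- We bound the distance between the expected generalization error and an explicit bias, with no additive shift term (Theorem 1). The multiplier of the information terms is optimal for every pair $(\mu_X^l,\mu_X^u)$, and it is finite exactly when $D$ is (Theorem 3).
- We separate information about features from information about labels (Theorem 2). This determines the worst-case error within a factor $9/2$ in all regimes (Theorem 4).
- We prove that the conditional sub-Gaussian scale of a sub-Gaussian variable, at any fixed value of the exponential parameter, is itself sub-Gaussian with no loss in the constant (Proposition 2).
- We extend Theorem 1 to practical unsupervised losses, and show that empirical risk minimization asymptotically attains its constant.

**Notations:** Random variables are written in upper case and their values in lower case. All spaces are standard Borel, and logarithms are natural. We write $[x]_K$ for $x$ clipped to $[-K,K]$. A variable $F$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

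**Information Measures:** We write $D(P\|Q)$ for KL divergence, $D(P_{T|U}\|Q_{T|U}|P_U)$ for its conditional version, and $I(\cdot\,;\cdot)$ for mutual information. If $D(P\|Q)<\infty$ and $\mathbb E_Qe^g<\infty$, the Donsker–Varadhan inequality states that
$$\mathbb E_Pg\le D(P\|Q)+\log\mathbb E_Qe^g.\tag{1}$$
In particular, a function $f$ that is $\sigma$-sub-Gaussian under $Q$ is $P$-integrable and satisfies (Boucheron et al., 2013)
$$|\mathbb E_Pf-\mathbb E_Qf|\le\sigma\sqrt{2D(P\|Q)}.\tag{2}$$

We need one further measure. Call a measurable function $h\ge0$ *$Q$-admissible* if $\mathbb E_Q\cosh(th)\le e^{t^2/2}$ for all real $t$. Equivalently, $h$ times an independent fair sign is $1$-sub-Gaussian under $Q$. The *variance inflation* of $P$ relative to $Q$ is
$$\mathbb V(P\|Q)\triangleq\sup\{\mathbb E_Ph^2:\ h\text{ is }Q\text{-admissible}\}.\tag{3}$$
For $d\ge0$, let $v(d)$ be the root $v\ge1$ of $v-1-\log v=2d$, and set $v(\infty)=\infty$. The function $v$ is increasing and concave, being the inverse of an increasing convex function.

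## 2 RELATED WORK

**Semi-Supervised Learning:** The framework we use is due to Aminian et al. (2022a), and it contains entropy minimization and pseudo-labeling as special cases. Their convergence rate is stated for $\mu_X^l=\mu_X^u$. He et al. (2021) give information-theoretic bounds for iterative pseudo-labeling. Our results apply to any algorithm and any shift with finite KL divergence.

**Covariate-shift and Domain Adaptation:** Wu et al. (2022) and Masiha et al. (2021) prove individual-sample bounds with terms of the form $\sigma\sqrt{2(I(W;Z_i)+D)}$. Masiha et al. also express the worst case for a fixed loss as a rate-distortion problem. Wang and Mao (2023) treat unlabeled target data and discuss the standard split of the error into a population gap and a source generalization error. Aminian et al. (2022b) use Jensen–Shannon and Rényi divergences, with tail assumptions under further distributions. Liu et al. (2024) interpolate between $f$-divergences and integral probability metrics. Chen and Xia (2026) quantify covariate and concept shifts together.

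For a loss that is sub-Gaussian only under the test distribution, the best explicit mutual information bounds we know remain additive in $D$ (Wu et al., 2022, Corollary 2; Liu et al., 2024, Corollary 4). Under covariate-shift, Theorem 2 improves these term by term.

**Information-theoretic upper bounds:** The approach goes back to Russo and Zou (2019) and Xu and Raginsky (2017), and the individual-sample form is due to Bu et al. (2020). Recent refinements for a common training and test distribution include Liu et al. (2026) and Lu et al. (2026). Lugosi and Neu (2022) and Rodríguez-Gálvez et al. (2024) allow heavy tails under moment assumptions on the training distribution.

We borrow two ideas from this literature. The first is to fix the data point and change measure in the hypothesis, as in Lugosi and Neu (2022) and Masiha et al. (2021, Corollary 2). The second is to measure information about the labels given the features, as in Harutyunyan et al. (2020).

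**Change of measure:** Bobkov et al. (2017) show that restricting a measure to a set of mass $p$ inflates its sub-Gaussian constant by $O(\log(e/p))$. The closest tool to ours is the weighted Pinsker inequality of Bolley and Villani (2005). Applied conditionally and combined with (1), it gives Proposition 2(b) with $v(1+D)$ in place of $\mathbb V$. That has the right order, but it does not recover the known bound at $D=0$, since $v(1)\approx4.5$. The exact multiplier requires the argument of Appendix A.

## 3 SSL FRAMEWORK

The labeled set $(X^L,Y^L)=\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d. from $\mu_X^l\otimes P_{Y|X}$. The unlabeled set $X^U=\{X_j^U\}_{j=1}^m$ is i.i.d. from $\mu_X^u$ and independent of the labeled set. An algorithm is a Markov kernel $P_{W|X^L,Y^L,X^U}$ with values in a hypothesis space $\mathcal W$.

For a supervised loss $\ell(w,x,y)$, define its label average and the population risk by
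$$\ell_c(w,x)=\mathbb E[\ell(w,x,Y)\mid X=x],\qquad L_P(w)=\mathbb E_{\mu_X^u}\ell_c(w,X).$$
Fix $\beta\in[0,1]$ and put
$$\gamma=\frac{(1-\beta)n}{n+m},\qquad\eta=\frac{(1-\beta)m}{n+m}.$$
The SSL empirical risk and the expected generalization error are
$$L_E^{SSL}(w)=\frac\beta n\sum_{i=1}^n\ell(w,X_i,Y_i)+\frac\gamma n\sum_{i=1}^n\ell_c(w,X_i)+\frac\eta m\sum_{j=1}^m\ell_c(w,X_j^U),$$
$$\overline{\mathrm{gen}}=\mathbb E\big[L_P(W)-L_E^{SSL}(W)\big].$$

**Assumption 1.** For every $w$, the loss $\ell(w,X,Y)$ is $\sigma_l$-sub-Gaussian under $\mu_X^u\otimes P_{Y|X}$, and $\ell_c(w,X)$ is $\sigma_c$-sub-Gaussian under $\mu_X^u$.

By Jensen's inequality we may take $\sigma_c\le\sigma_l$, and we do so throughout. Under Assumption 1, Theorem 1 of Aminian et al. (2022a) states that
$$|\overline{\mathrm{gen}}|\le\beta\sigma_l\sqrt{2D+\frac{2I(W;X^L,Y^L)}n}+\gamma\sigma_c\sqrt{2D+\frac{2I(W;X^L)}n}+\eta\sigma_c\sqrt{\frac{2I(W;X^U)}m}.\tag{4}$$

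**Remark 1 (Conventions).** Our upper bounds allow real-valued losses, and they are asserted whenever the information terms in them are finite. Our lower bounds use bounded non-negative losses.

## 4 BOUNDING THE EXPECTED GENERALIZATION ERROR

Write $\mathbb V=\mathbb V(\mu_X^l\|\mu_X^u)$, and define the covariate-shift bias
$$\Delta^{CS}\triangleq\mathbb E_{P_W}\big[\mathbb E_{\mu_X^u}\ell_c(W,X)-\mathbb E_{\mu_X^l}\ell_c(W,X)\big].$$

**Theorem 1 (Proved in Appendix D).** *Suppose that Assumption 1 holds and $D<\infty$. Then $|\Delta^{CS}|\le\sigma_c\sqrt{2D}$, and*
$$\big|\overline{\mathrm{gen}}-(\beta+\gamma)\Delta^{CS}\big|\le\beta\sigma_l\sqrt{\frac{2\mathbb V\,I(W;X^L,Y^L)}n}+\gamma\sigma_c\sqrt{\frac{2\mathbb V\,I(W;X^L)}n}+\eta\sigma_c\sqrt{\frac{2I(W;X^U)}m}.\tag{5}$$
*The right side may be replaced by the following quantity, which is no larger:*
$$\frac{\beta\sigma_l}n\sum_i\sqrt{2\mathbb V\,I(W;X_i,Y_i)}+\frac{\gamma\sigma_c}n\sum_i\sqrt{2\mathbb V\,I(W;X_i)}+\frac{\eta\sigma_c}m\sum_j\sqrt{2I(W;X_j^U)}.\tag{6}$$

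The next result describes the size of the multiplier.

**Proposition 1 (Proved in Appendix B).** *Let $d=D(P\|Q)\in[0,\infty]$.*

*(a) We have $\max\{1,d\}\le\mathbb V(P\|Q)\le v(d)\le1+2\sqrt d+2d$.*

*(b) If $Q=\mathcal N(0,1)$ and $P=\mathcal N(0,s^2)$ with $s\ge1$, then $\mathbb V(P\|Q)=v(d)=s^2$.*

*(c) For every Markov kernel $M$, we have $\mathbb V(P\otimes M\|Q\otimes M)=\mathbb V(P\|Q)$.*

Without shift, $\mathbb V=1$ and $\Delta^{CS}=0$, so (5) is exactly (4). With shift, suppose that the information per sample tends to zero. The right side of (4) is then asymptotic to $(\beta\sigma_l+\gamma\sigma_c)\sqrt{2D}$, whereas the right side of (5) tends to zero. Theorem 1 thus identifies the asymptotic value of the error and the rate at which it is approached. The size of that value is at most $(\beta+\gamma)\sigma_c\sqrt{2D}$, however large $\sigma_l$ is.

The proof rests on the following inequality.

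**Proposition 2 (Proved in Appendix C).** *Let $f(U,T)$ be $\sigma$-sub-Gaussian under $Q=Q_U\otimes Q_{T|U}$, with $\sigma>0$, and let*
$$\psi_u(\lambda)=\log\mathbb E_Q[e^{\lambda f}\mid U=u]-\lambda\,\mathbb E_Q[f\mid U=u].$$

*(a) For every $\lambda\ne0$, the function $u\mapsto\sqrt{2\psi_u(\lambda)}/(\sigma|\lambda|)$ is $Q_U$-admissible.*

*(b) If $P=P_U\otimes P_{T|U}$ satisfies $D(P\|Q)<\infty$, then*
$$\big|\mathbb E_Pf-\mathbb E_{P_U\otimes Q_{T|U}}f\big|\le\sigma\sqrt{2\,\mathbb V(P_U\|Q_U)\,D(P_{T|U}\|Q_{T|U}|P_U)}.$$

When $U$ is constant, part (b) reduces to (2). Theorem 1 takes $U$ to be a data point and $T$ to be the hypothesis. Taking $T$ to be the label instead separates the two kinds of information. For $a,b,c\ge0$, define
$$\mathcal B(a,b,c)\triangleq\beta\min\Big\{\sigma_l\sqrt{2(a+b)},\ \sigma_c\sqrt{2a}+\sigma_l\sqrt{2v(a)b}\Big\}+\gamma\sigma_c\sqrt{2a}+\eta\sigma_c\sqrt{2c}.$$

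**Theorem 2 (Proved in Appendix E).** *Suppose that Assumption 1 holds and $D<\infty$. Let $a_i=D+I(W;X_i)$, $b_i=I(W;Y_i|X_i)$ and $c_j=I(W;X_j^U)$. Then*
$$|\overline{\mathrm{gen}}|\le\frac1{nm}\sum_{i,j}\mathcal B(a_i,b_i,c_j)\le\mathcal B\Big(D+\frac{I(W;X^L)}n,\ \frac{I(W;Y^L|X^L)}n,\ \frac{I(W;X^U)}m\Big).\tag{7}$$

Keeping only the first entry of the minimum gives (4) and its known individual-sample form. The second entry is new. It shows that the shift and the memorization of features cost only $\sigma_c$ on their own. They interact with $\sigma_l$ only through a product with the label information.

In practice $\ell_c$ is unknown, and an unsupervised loss $\ell_u(w,x)$ is used in its place. Let $\overline{\mathrm{gen}}_u$ be the expected generalization error when $\ell_u$ replaces $\ell_c$ in $L_E^{SSL}$. Define $\Delta_u^{CS}$ like $\Delta^{CS}$, with $\ell_u$ for $\ell_c$. Following Aminian et al. (2022a), let
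$$\Delta^{SSL}=\mathbb E_{P_W\otimes\mu_X^u}[\ell_c(W,X)-\ell_u(W,X)],$$
which we assume to be finite.

**Corollary 1 (Proved in Appendix F).** *Under the assumptions of Theorem 1, let $\ell_u(w,X)$ be $\sigma_u$-sub-Gaussian under $\mu_X^u$ for every $w$. Then $|\Delta_u^{CS}|\le\sigma_u\sqrt{2D}$, and*
$$\big|\overline{\mathrm{gen}}_u-(1-\beta)\Delta^{SSL}-\beta\Delta^{CS}-\gamma\Delta_u^{CS}\big|$$
*is at most the right side of (5) with $\sigma_u$ in place of $\sigma_c$.*

We also obtain a convergence rate in the presence of shift.

**Corollary 2 (Proved in Appendix F).** *Under the assumptions of Theorem 1, if $|\mathcal W|=k$, then*
$$\big|\overline{\mathrm{gen}}-(\beta+\gamma)\Delta^{CS}\big|\le(\beta\sigma_l+\gamma\sigma_c)\sqrt{\frac{2\mathbb V\log k}n}+\eta\sigma_c\sqrt{\frac{2\log k}m}.\tag{8}$$

## 5 OPTIMALITY AND AN EXAMPLE

### 5.1 Exact constants

**Theorem 3 (Proved in Appendix G).** *Fix $\beta>0$ and $\sigma_l>0$.*

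*(a) Fix any $n,m$, any pair $(\mu_X^l,\mu_X^u)$, and any $0<V'<\mathbb V$. There is a problem satisfying Assumption 1, with two labels and two hypotheses, for which (5) is false with $V'$ in place of $\mathbb V$. In particular, if $D=\infty$, no finite multiplier is valid.*

*(b) Fix any $n,m$, any $D<\infty$, and any $0<\sigma_c\le\sigma_l$. There is a sequence of problems with these parameters along which the ratio of the two sides of (5) tends to one, with all three terms asymptotically attained at once.*

*(c) Fix any pair $(\mu_X^l,\mu_X^u)$ with $D<\infty$, and any $\delta>0$. There is a problem with finitely many hypotheses and $\sigma_c=0$ on which, for all large $n$, the minimizer of $L_E^{SSL}$ has $\overline{\mathrm{gen}}$ at least $1-\delta$ times the (positive) right side of (8).*

### 5.2 All information budgets

Theorem 3 concerns small information per sample. The next result covers every regime. Fix $n,m,\beta$ and $\sigma_c\le\sigma_l$. Let $G(D,\iota,b,c)$ be the supremum of $|\overline{\mathrm{gen}}|$ over all problems and algorithms that satisfy Assumption 1 and
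$$D(\mu_X^l\|\mu_X^u)=D,\quad I(W;X^L)=n\iota,\quad I(W;Y^L|X^L)=nb,\quad I(W;X^U)=mc.$$
By the chain rule, these numbers determine the divergence and information terms of (4) and are determined by them. Hence $G$ is the best possible bound in terms of the quantities appearing in (4).

**Theorem 4 (Proved in Appendix H).** *For all finite $D,\iota,b,c\ge0$, with $a=D+\iota$,*
$$\max\Big\{\tfrac29\,\mathcal B(a,b,c),\ (\beta+\gamma)\sigma_c\sqrt{2a}\Big\}\le G(D,\iota,b,c)\le\mathcal B(a,b,c).$$
*In particular, $G(D,0,0,0)=(\beta+\gamma)\sigma_c\sqrt{2D}$.*

### 5.3 Heavy-tailed labeled data

Let $\mu_X^u=\mathcal N(0,1)$, and let $\mu_X^l$ be Student's distribution with three degrees of freedom. The latter has a bounded density and finite variance, so $0<D<\infty$. Let $Y$ be $X$ times an independent fair sign. We estimate the mean of $Y$ from $k$ candidates in $[-1,1]$, using the excess squared loss
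$$\ell(w,x,y)=(y-w)^2-y^2.$$
Then $\ell_c(w,x)=w^2$, and Assumption 1 holds with $\sigma_l=2$ and $\sigma_c=0$.

The bound (4) and its individual-sample form are at least $2\beta\sqrt{2D}$ for every $n$. For $w\ne0$, the loss has no third moment under the labeled distribution, so no sub-Gaussian bound applies there. Corollary 2 gives, for every algorithm,
$$|\overline{\mathrm{gen}}|\le2\beta\sqrt{\frac{2v(D)\log k}n}.$$

## 6 CONCLUSION

Under the assumptions of Aminian et al. (2022a), covariate-shift has two separate effects. It creates a bias governed by the label-averaged loss, and it multiplies the information terms by $\mathbb V(\mu_X^l\|\mu_X^u)$. We determined the optimal constants for both effects, and the worst-case error within a factor $9/2$. The exact value of $G$ for general budgets remains open. Our bounds hold in expectation, and they leave the calibration term $\Delta^{SSL}$ unchanged.

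---

# Supplementary Material

## A Two Auxiliary Inequalities

Write $S(x)=\sinh(x)/x$, with $S(0)=1$. This function is strictly increasing on $[0,\infty)$. Lemma 2 is the main step, and Lemma 1 is the elementary estimate it needs.

**Lemma 1.** *Let $y,z>0$ and $R=z^2/(2\log\cosh z)$. Then*
$$\int_0^1\cosh\big(s\sqrt{z^2+y}\big)\cosh(sz)\,ds\ >\ S\big(\sqrt{y/R}\big)\int_0^1\cosh^2(sz)\,ds.$$

*Proof.* We compare the two sides as power series in $y$.

**Step 1: a bound on $R$.** Put $\omega=\log\cosh z$ and $\tau=\tanh z$. Then
$$\frac z\tau=1+\sum_{j\ge1}\frac{\tau^{2j}}{2j+1}\ge1+\sum_{j\ge1}\frac{\tau^{2j}}{3j}=1+\frac23\omega.$$
Since $d\omega/dz=\tau$, multiplying by $2\tau$ and integrating in $z$ gives $z^2\ge2\omega+\frac23\omega^2$. Thus $R-1\ge\omega/3$, so
$$R>1,\qquad R(R-1)\ge z^2/6.\tag{9}$$

**Step 2: ratios of coefficients.** By the binomial theorem,
$$\cosh\sqrt{u^2+y}=\sum_{k\ge0}\frac{y^k}{(2k)!}J_k(u),$$
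where
$$J_k(u)=\sum_{i\ge0}e_{k,i}u^{2i},\qquad e_{k,i}=\binom{i+k}k\frac{(2k)!}{(2i+2k)!}.$$
In particular, $J_0=\cosh$, $J_1=S$, and
$$J_2(u)=3\int_0^1s^2S(su)\,ds\ge1+\frac{u^2}{10}.$$
The $J_k$ are normalized modified Bessel functions. The ratio bound below is of a classical type (Amos, 1974), and we include a proof. Direct calculation gives
$$\frac{e_{k,i}}{e_{k+1,i}}=1+\frac{2i}{2k+1},\qquad\frac{e_{k+1,i-1}}{e_{k+1,i}}=2i(2i+2k+1)\quad(i\ge1).$$
For $u>0$, let $N$ take the value $i$ with probability $e_{k+1,i}u^{2i}/J_{k+1}(u)$, and put $H=1+2N/(2k+1)$. The two identities show that
$$r_k(u)\triangleq\frac{J_k(u)}{J_{k+1}(u)}=\mathbb EH>1,\qquad\mathbb E[H(H-1)]=\frac{u^2}{(2k+1)^2}.$$
By Jensen's inequality,
$$r_k(u)\big(r_k(u)-1\big)\le\frac{u^2}{(2k+1)^2}.\tag{10}$$
For $k\ge1$ and $0<u\le z$, (9) and (10) give $r_k(u)\le R$. Hence
$$J_k(u)\ge R^{1-k}S(u).\tag{11}$$

**Step 3: comparison of the series.** Let
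$$C_k=(2k+1)\int_0^1s^{2k}J_k(sz)\cosh(sz)\,ds,$$
so that $C_0=(1+S(2z))/2$. The left side of the lemma is $\sum_kC_ky^k/(2k+1)!$, and the right side is $\sum_kC_0R^{-k}y^k/(2k+1)!$. It suffices to prove $C_k>C_0R^{-k}$ for $k\ge1$.

By (11) and the identity $S(u)\cosh u=S(2u)$,
$$C_k\ge R^{1-k}\int_0^1(2k+1)s^{2k}S(2sz)\,ds\ge R^{1-k}J_2(2z).$$
The second inequality holds because $S$ is increasing and the density $(2k+1)s^{2k}$ stochastically dominates $3s^2$. With $J=J_2(2z)$, it remains to show that $C_0/J<R$.

Put $x=r_1(2z)-1>0$. By (10), $x(1+x)\le4z^2/9$. Therefore $J\ge1+4z^2/10\ge1+x/2$. Since $2C_0/J-1=x+1/J$, we obtain
$$\Big(\frac{2C_0}J-1\Big)^2\le x^2+\frac{1+2x}J\le x^2+1+\frac32x<1+\frac32x(1+x)\le1+\frac23z^2.$$
By (9), the last expression is at most $(2R-1)^2$. Thus $C_0/J<R$. ∎

**Lemma 2.** *Let $\lambda,t>0$, and let $A,B>0$ satisfy $A-B=\lambda$ and $AB=t^2$. Put*
$$\varphi(x)=\frac{Be^{Ax}+Ae^{-Bx}}{A+B}.$$
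*For every real random variable $F$ with $\mathbb E\varphi(F)<\infty$,*
$$\cosh\Big(\frac t\lambda\sqrt{2\big(\log\mathbb Ee^{\lambda F}-\lambda\mathbb EF\big)}\Big)\le\mathbb E\varphi(F).$$

*Proof.* By convexity of the exponential, $\varphi\ge1$. For a law $\pi$ of $F$ with $\mathbb E_\pi\varphi<\infty$, define
$$\psi(\pi)=\log\mathbb E_\pi e^{\lambda F}-\lambda\mathbb E_\pi F,\qquad\zeta(\pi)=\frac t\lambda\sqrt{2\psi(\pi)},$$
$$\Gamma(\pi)=\mathbb E_\pi\varphi-\cosh\zeta(\pi).$$
Suppose, for a contradiction, that $\Gamma$ takes a negative value.

**Step 1: a minimizer exists.** Since $\lambda<A$, Jensen's inequality gives
$$\psi(\pi)\le\frac\lambda A\log\mathbb E_\pi e^{AF}+\frac\lambda B\log\mathbb E_\pi e^{-BF}.$$
Hence $\cosh\zeta(\pi)\le\exp\big(C\sqrt{1+\log\mathbb E_\pi\varphi}\big)$, with $C$ depending only on $A$ and $B$. It follows that, for some finite $K$, we have $\Gamma>0$ outside the set $\{\pi:\mathbb E_\pi\varphi\le K\}$.

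This set is tight and weakly closed, so it is compact. Because $|x|+e^{\lambda x}=o(\varphi(x))$ as $|x|\to\infty$, uniform integrability makes $\psi$ continuous on it. The map $\pi\mapsto\mathbb E_\pi\varphi$ is lower semicontinuous. Thus $\Gamma$ has a global minimizer $\pi$, and $\Gamma(\pi)<0$. The minimizer is not a point mass, since $\Gamma(\delta_x)=\varphi(x)-1\ge0$.

**Step 2: the first-order condition.** Put $\kappa=S(\zeta(\pi))$. The derivative of $\Gamma((1-\epsilon)\pi+\epsilon\delta_x)$ at $\epsilon=0^+$ is
$$g(x)=\varphi(x)-\mathbb E_\pi\varphi-\frac{t^2\kappa}{\lambda^2}\Big(\frac{e^{\lambda x}}{\mathbb E_\pi e^{\lambda F}}-1-\lambda(x-\mathbb E_\pi F)\Big).$$
Minimality gives $g\ge0$ on $\mathbb R$. Also $\mathbb E_\pi g=0$, so $g$ vanishes on the support of $\pi$. Since $g(x)\to\infty$ as $|x|\to\infty$, the support is compact. Write its extreme points as $x_0\pm h$, with $h>0$. Both are minima of $g$, so $g=g'=0$ at both.

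We have $\varphi''-\lambda\varphi'=t^2\varphi$, and therefore $g''-\lambda g'=t^2(\varphi-\kappa)$. Moreover,
$$g''-\lambda g'=(g'-\lambda g)',\qquad e^{-\lambda x}(g''-\lambda g')=(e^{-\lambda x}g')'.$$
Both expressions integrate to zero over $[x_0-h,x_0+h]$. Consequently,
$$\int_{-h}^h\big(\varphi(x_0+x)-\kappa\big)(1+e^{-\lambda x})\,dx=0.$$
Each of $e^{Ax}(1+e^{-\lambda x})$ and $e^{-Bx}(1+e^{-\lambda x})$ has average $S(Ah)+S(Bh)$ over $[-h,h]$. Thus
$$\kappa\big(1+S(\lambda h)\big)=\varphi(x_0)\big(S(Ah)+S(Bh)\big)\ge S(Ah)+S(Bh).$$
Set $z=\lambda h/2$ and $y=t^2h^2$. Then $Ah=\sqrt{z^2+y}+z$ and $Bh=\sqrt{z^2+y}-z$. The quantities $S(Ah)+S(Bh)$ and $1+S(\lambda h)$ are therefore twice the left and right integrals in Lemma 1. That lemma gives $\kappa>S(\sqrt{y/R})$, which means
$$\zeta(\pi)^2>y/R.\tag{12}$$

**Step 3: the contradiction.** As in Hoeffding's lemma, replace $\pi$ by the law on $\{x_0\pm h\}$ with the same mean. By convexity, this does not decrease $\psi$. Write the mean as $x_0+h\tanh\theta$. Then
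$$\psi(\pi)\le\log\frac{\cosh(\theta+2z)}{\cosh\theta}-2z\tanh\theta=\int_0^{2z}\big(\tanh(\theta+u)-\tanh\theta\big)\,du.$$
The integrand equals $2\sinh u/(\cosh u+\cosh(2\theta+u))$, which is at most $2\tanh(u/2)$. Hence $\psi(\pi)\le4\log\cosh z$. Since $t^2/\lambda^2=y/(4z^2)$, we get
$$\zeta(\pi)^2\le\frac{2y\log\cosh z}{z^2}=\frac yR,$$
contradicting (12). ∎

## B Proof of Proposition 1

**(a)** The function $h\equiv1$ is admissible, so $\mathbb V(P\|Q)\ge1$. If $P$ is not absolutely continuous with respect to $Q$, large multiples of the indicator of a suitable $Q$-null set give $\mathbb V(P\|Q)=\infty$.

Otherwise, take $h^2=\log(1+dP/dQ)$. Then $\mathbb E_Qe^{h^2}=2$, so $\mathbb E_Qh^{2k}\le k!$ for all $k$. Using $\binom{2k}k\ge2^k$,
$$\mathbb E_Q\cosh(th)\le\sum_{k\ge0}\frac{k!\,t^{2k}}{(2k)!}\le e^{t^2/2}.$$
Hence $\mathbb V(P\|Q)\ge\mathbb E_Ph^2\ge d$.

For the upper bound, let $d<\infty$, let $h$ be admissible, and let $0<r<1$. We use the standard device of averaging the admissibility inequality over $t\sim\mathcal N(0,r)$. This gives $\mathbb E_Qe^{rh^2/2}\le(1-r)^{-1/2}$. By (1),
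$$\mathbb E_Ph^2\le\frac{2d-\log(1-r)}r.$$
For $d>0$, the choice $r=1-1/v(d)$ makes the right side equal to $v(d)$. For $d=0$, let $r\downarrow0$.

Finally, $u=1+2\sqrt d+2d$ satisfies $u\le e^{2\sqrt d}$. Thus $u-1-\log u\ge2d$, and $v(d)\le u$.

**(b)** Here $2d=s^2-1-\log s^2$, so $v(d)=s^2$. The function $h(x)=|x|$ is admissible and has $\mathbb E_Ph^2=s^2$.

**(c)** Functions of the first coordinate give the inequality "$\ge$". Conversely, let $h(x,y)$ be admissible for $Q\otimes M$, and put $\bar h(x)^2=\int h(x,y)^2M(dy|x)$. The map $u\mapsto\cosh(t\sqrt u)$ is convex, so $\bar h$ is $Q$-admissible by Jensen's inequality. Also $\mathbb E_P\bar h^2=\mathbb E_{P\otimes M}h^2$. ∎

## C Proof of Proposition 2

**(a)** We may assume $\mathbb E_Qf=0$. Replacing $f$ by $-f$ if necessary, we may also assume $\lambda>0$. Fix $t>0$, take $A,B,\varphi$ as in Lemma 2, and let $F=f-\lambda\sigma^2/2$. Since $A^2-\lambda A=B^2+\lambda B=t^2$, sub-Gaussianity gives
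$$\mathbb E_Qe^{AF}\le e^{\sigma^2t^2/2},\qquad\mathbb E_Qe^{-BF}\le e^{\sigma^2t^2/2}.$$
Thus $\mathbb E_Q\varphi(F)\le e^{\sigma^2t^2/2}$. In particular, Lemma 2 applies to the conditional law of $F$ given $U=u$, for $Q_U$-almost every $u$. Adding a constant to $f$ does not change $\psi_u$, so
$$\mathbb E_{Q_U}\cosh\Big(\frac t\lambda\sqrt{2\psi_U(\lambda)}\Big)\le\mathbb E_Q\varphi(F)\le e^{\sigma^2t^2/2}.$$
Replacing $t$ by $t/\sigma$ proves the claim.

**(b)** Both $P$ and $P_U\otimes Q_{T|U}$ have finite divergence from $Q$, so $f$ is integrable under both. Let
$$\delta=\mathbb E_Pf-\mathbb E_{P_U\otimes Q_{T|U}}f,\qquad b=D(P_{T|U}\|Q_{T|U}|P_U).$$
Apply (1) conditionally on $U$ and average over $P_U$. For every $\lambda\ne0$, part (a) and definition (3) give
$$\lambda\delta\le b+\mathbb E_{P_U}\psi_U(\lambda)\le b+\frac{\lambda^2\sigma^2}2\,\mathbb V(P_U\|Q_U).$$
Optimizing over $\lambda$ proves the claim. Part (b) also holds for $\sigma=0$, because $f$ is then almost surely constant. ∎

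## D Proof of Theorem 1

Put $f(w,x,y)=L_P(w)-\ell(w,x,y)$ and $f_c(w,x)=L_P(w)-\ell_c(w,x)$. For each $w$, both are centered under the test distribution. Averaging their moment generating functions over $P_W$ shows that $f$ is $\sigma_l$-sub-Gaussian under $P_W\otimes\mu_X^u\otimes P_{Y|X}$, and that $f_c$ is $\sigma_c$-sub-Gaussian under $P_W\otimes\mu_X^u$. Since $\beta+\gamma+\eta=1$,
$$\overline{\mathrm{gen}}=\frac\beta n\sum_i\mathbb Ef(W,X_i,Y_i)+\frac\gamma n\sum_i\mathbb Ef_c(W,X_i)+\frac\eta m\sum_j\mathbb Ef_c(W,X_j^U).\tag{13}$$
Because $P_{Y|X}$ is shared by the two domains,
$$\Delta^{CS}=\mathbb E_{P_W\otimes\mu_X^l}f_c=\mathbb E_{P_W\otimes\mu_X^l\otimes P_{Y|X}}f.$$
The first expression and (2) give $|\Delta^{CS}|\le\sigma_c\sqrt{2D}$.

Apply Proposition 2(b) to $f$ with
$$U=(X_i,Y_i),\qquad T=W,\qquad Q_U=\mu_X^u\otimes P_{Y|X},\qquad Q_{T|U}=P_W,$$
and with $P$ the true joint law. The conditional divergence is $I(W;X_i,Y_i)$, and $\mathbb V(P_U\|Q_U)=\mathbb V$ by Proposition 1(c). Hence
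$$|\mathbb Ef(W,X_i,Y_i)-\Delta^{CS}|\le\sigma_l\sqrt{2\mathbb V\,I(W;X_i,Y_i)}.$$
The same argument for $f_c$, with $U=X_i$, gives
$$|\mathbb Ef_c(W,X_i)-\Delta^{CS}|\le\sigma_c\sqrt{2\mathbb V\,I(W;X_i)}.$$
For the unlabeled points, (2) gives
$$|\mathbb Ef_c(W,X_j^U)|\le\sigma_c\sqrt{2I(W;X_j^U)}.\tag{14}$$
Substituting these three bounds in (13) proves (6).

For independent $Z_1,\dots,Z_N$, we have $\sum_iI(W;Z_i)\le I(W;Z_1,\dots,Z_N)$ (Bu et al., 2020). Together with concavity of the square root, this gives (5). ∎

## E Proof of Theorem 2

By the chain rule,
$$D(P_{W,X_i}\|P_W\otimes\mu_X^u)=a_i,\qquad D(P_{W,X_i,Y_i}\|P_W\otimes\mu_X^u\otimes P_{Y|X})=a_i+b_i.$$
Thus (2) gives
$$|\mathbb Ef_c(W,X_i)|\le\sigma_c\sqrt{2a_i},\qquad|\mathbb Ef(W,X_i,Y_i)|\le\sigma_l\sqrt{2(a_i+b_i)}.$$
Now apply Proposition 2(b) to $f$ with
$$U=(W,X_i),\qquad T=Y_i,\qquad Q_U=P_W\otimes\mu_X^u,\qquad Q_{T|U}=P_{Y|X}.$$
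The conditional divergence is $b_i$, and $\mathbb V(P_U\|Q_U)\le v(a_i)$ by Proposition 1(a). The mean of $f$ under $P_U\otimes Q_{T|U}$ is $\mathbb Ef_c(W,X_i)$. Therefore
$$|\mathbb Ef(W,X_i,Y_i)|\le\sigma_c\sqrt{2a_i}+\sigma_l\sqrt{2v(a_i)b_i}.$$
With (13) and (14), these bounds prove the first inequality in (7).

The function $\mathcal B$ is non-decreasing in each argument. It is also concave, because $\sqrt{v(a)b}$ is a geometric mean of non-negative concave functions and a minimum of concave functions is concave. By Jensen's inequality, it remains to bound the averages of $a_i$, $b_i$ and $c_j$.

The averages of $a_i$ and $c_j$ are bounded as in Appendix D. For $b_i$, the pair $(X_i,Y_i)$ is independent of the other labeled pairs, so
$$b_i\le I\big(W,(X_k)_{k\ne i},(Y_k)_{k<i};Y_i\mid X_i\big)=I\big(W;Y_i\mid X^L,(Y_k)_{k<i}\big).$$
Summing over $i$ gives $\sum_ib_i\le I(W;Y^L|X^L)$. ∎

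## F Proofs of Corollaries 1 and 2

Let $f_u(w,x)=\mathbb E_{\mu_X^u}\ell_u(w,X)-\ell_u(w,x)$. Then $\overline{\mathrm{gen}}_u-(1-\beta)\Delta^{SSL}$ equals the right side of (13) with $f_u$ in place of $f_c$. The function $f_u$ is centered and $\sigma_u$-sub-Gaussian under $P_W\otimes\mu_X^u$, and its mean under $P_W\otimes\mu_X^l$ is $\Delta_u^{CS}$. The estimates for $f_c$ in Appendix D therefore apply to $f_u$, which proves Corollary 1.

Corollary 2 follows from (5), because each mutual information is at most $H(W)\le\log k$. ∎

## G Proof of Theorem 3

**A common construction.** Let $\mathcal W=\mathcal Y=\{\pm1\}$, and let $Y$ be independent of $X$ with mean $\rho$. For a function $h$ with $|h|\le K$, put
$$\ell(w,x,y)=\sigma_l\big(K-wyh(x)\big),\qquad p=\mathbb E_{\mu_X^l}h^2,\qquad q=\mathbb E_{\mu_X^u}h^2.$$
Given a bounded centered statistic $\Sigma$ of the data and a small $\epsilon>0$, let
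$$\mathbb P(W=w\mid\text{data})=\frac{1+\epsilon w\Sigma}2.$$
Then $W$ is uniform and $\mathbb E[W\mid\text{data}]=\epsilon\Sigma$. A sign with mean $x$ has divergence $x^2/2+O(x^4)$ from a fair sign. Hence, for any part $Z$ of the data,
$$I(W;Z)=\frac{\epsilon^2}2\,\mathbb E\big[\mathbb E[\Sigma|Z]^2\big]\,\big(1+O(\epsilon^2)\big).\tag{15}$$

**(a)** Truncation preserves admissibility. By monotone convergence, there is a bounded $\mu_X^u$-admissible $h$ with $p>V'$. Take $\rho=0$ and $\Sigma=\sum_iY_ih(X_i)$.

Admissibility makes the loss $\sigma_l$-sub-Gaussian under the test distribution. The function $\ell_c$ is constant, so $\Delta^{CS}=0$. By (13) and (15),
$$\overline{\mathrm{gen}}=\beta\sigma_l\epsilon p,\qquad I(W;X^L,Y^L)\sim\frac{n\epsilon^2p}2,\qquad I(W;X^L)=I(W;X^U)=0.$$
With $V'$ in place of $\mathbb V$, the ratio of the left side of (5) to the right side tends to $\sqrt{p/V'}>1$ as $\epsilon\to0$. If $D=\infty$, then $\mathbb V=\infty$ by Proposition 1(a), so every finite $V'$ fails.

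**(b)** Take $\mu_X^u=\mathcal N(0,1)$ and $\mu_X^l=\mathcal N(0,v(D))$. Their divergence is $D$, and $\mathbb V=v(D)$. Let
$$\rho=\frac{\sigma_c}{\sigma_l},\qquad h(x)=[x]_K,\qquad\Sigma=\sum_iY_ih(X_i)+\sum_jh(X_j^U).$$
Under the test distribution, $h(X)$ and $Yh(X)$ are clipped standard Gaussians. They are $1$-sub-Gaussian, since they are symmetric and $\cosh(t[x]_K)\le\cosh(tx)$. We have $f=\sigma_lwyh(x)$ and $f_c=\sigma_cwh(x)$, so Assumption 1 holds and $\Delta^{CS}=0$.

The three terms of (13) are
$$\beta\sigma_l\epsilon p,\qquad\gamma\sigma_c\epsilon\rho p,\qquad\eta\sigma_c\epsilon q.$$
By (15), the three terms on the right of (5) are, up to factors $1+O(\epsilon^2)$,
$$\beta\sigma_l\epsilon\sqrt{\mathbb Vp},\qquad\gamma\sigma_c\epsilon\rho\sqrt{\mathbb Vp},\qquad\eta\sigma_c\epsilon\sqrt q.$$
Let $\epsilon\to0$ and then $K\to\infty$. Since $p\to\mathbb V$ and $q\to1$, the claim follows.

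**(c)** We use selection of a maximum, as in Russo and Zou (2019). Let $\mathcal W=\{1,\dots,k\}$, and let $Y$ be uniform on $\{\pm1\}^k$ and independent of $X$. For a $\mu_X^u$-admissible $h\le K$, put $\ell(w,x,y)=\sigma_l(K-y_wh(x))$. Assumption 1 holds with $\sigma_c=0$.

The empirical risk minimizer maximizes $\Sigma_w=\sum_iY_{i,w}h(X_i)$, so
$$\overline{\mathrm{gen}}=\frac{\beta\sigma_l}n\,\mathbb E\max_w\Sigma_w.$$
The vector $(\Sigma_w/\sqrt n)_w$ is bounded in $L^2$ and converges in law to $\mathcal N(0,pI_k)$. Hence
$$\sqrt n\,\overline{\mathrm{gen}}\to\beta\sigma_l\sqrt p\,M_k,$$
where $M_k$ is the expected maximum of $k$ independent standard Gaussians. It is classical that $M_k/\sqrt{2\log k}\to1$. Choosing $p$ close to $\mathbb V$ and $k$ large completes the proof. ∎

## H Proof of Theorem 4

The upper bound is Theorem 2. For the lower bound, we use one algorithm and four losses.

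**A channel with prescribed information.** Let $Z_1,\dots,Z_N,Z'$ be independent $\mathcal N(0,I_d)$ vectors. For a rate $r\ge0$, set
$$\rho=\sqrt{1-e^{-2Nr/d}},\qquad T=\frac\rho{\sqrt N}\sum_iZ_i+\sqrt{1-\rho^2}\,Z'.$$
Then $T\sim\mathcal N(0,I_d)$ and
$$I(T;Z_1,\dots,Z_N)=-\frac d2\log(1-\rho^2)=Nr.$$
Given $T$, the vector $Z_i$ has law $\mathcal N(\rho T/\sqrt N,(1-\rho^2/N)I_d)$. Write $\hat T=T/\|T\|$. As $d\to\infty$, we have $\rho^2d/N\to2r$, and $\|T\|^2/d\to1$ in probability. Therefore
$$\langle\hat T,Z_i\rangle\to\mathcal N(\sqrt{2r},1)\quad\text{in law}.\tag{16}$$

**The data and the algorithm.** Let $X=(X^0,X')\in\mathbb R\times\mathbb R^d$ be standard Gaussian under $\mu_X^u$. Under $\mu_X^l$, shift the mean of $X^0$ to $\sqrt{2D}$, so that the divergence is $D$. Let $Y\sim\mathcal N(0,I_d)$ be independent of $X$.

The hypothesis $W=(W_1,W_2,W_3)\in(\mathbb R^d\setminus\{0\})^3$ consists of the outputs of three independent copies of the channel:

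- $W_1$ is computed from the labeled vectors $X'$, at rate $\iota$.
- $W_2$ is computed from the labels, at rate $b$.
- $W_3$ is computed from the unlabeled vectors $X'$, at rate $c$.

The three inputs are independent of each other and of the coordinates $X^0$. Hence the information constraints hold exactly. Define
$$\xi=\frac{\sqrt D\,x^0+\sqrt\iota\,\langle\hat w_1,x'\rangle}{\sqrt a},\qquad\nu=\langle\hat w_2,y\rangle,\qquad\chi=\langle\hat w_3,x'\rangle,$$
with $\xi=x^0$ if $a=0$. For fixed $w$, each of these is standard Gaussian under the test distribution, and $\nu$ is independent of $X$.

Now evaluate them at $W$ and a training point, and use (16).

- At a labeled point, $\xi$ and $\nu$ are independent and converge in law to $\mathcal N(\sqrt{2a},1)$ and $\mathcal N(\sqrt{2b},1)$. The variable $\chi$ is standard Gaussian.
- At an unlabeled point, $\xi$ is standard Gaussian, and $\chi$ converges in law to $\mathcal N(\sqrt{2c},1)$.

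**The losses.** Take $\ell=\sigma(K-[F]_K)$, with $(\sigma,F)$ from the table below. In each row, $F$ is standard Gaussian under the test distribution for every $w$, so $\ell$ is $\sigma$-sub-Gaussian. In the first two rows $\ell_c=\ell$, and in the last two $\ell_c$ is constant. Assumption 1 therefore holds in every row. The last column follows from (13) by letting $d\to\infty$ and then $K\to\infty$. Here $\Phi$ is the standard Gaussian distribution function.

| $\sigma$ | $F$ | Limit of $\overline{\mathrm{gen}}$ |
|---|---|---|
| $\sigma_c$ | $\xi$ | $g_1=(\beta+\gamma)\sigma_c\sqrt{2a}$ |
| $\sigma_c$ | $\chi$ | $g_2=\eta\sigma_c\sqrt{2c}$ |
| $\sigma_l$ | $\nu$ | $g_3=\beta\sigma_l\sqrt{2b}$ |
| $\sigma_l$ | $\xi\,\mathrm{sign}(\nu)$ | $g_4=\beta\sigma_l\sqrt{2a}\,\big(2\Phi(\sqrt{2b})-1\big)$ |

Thus $G\ge\max_kg_k$, and in particular $G\ge(\beta+\gamma)\sigma_c\sqrt{2a}$.

By Proposition 1(a), $\sqrt{v(a)}\le1+\sqrt{2a}$. Also $\sqrt{2(a+b)}\le\sqrt{2a}+\sqrt{2b}$. Applying these to the two entries of the minimum in $\mathcal B$ gives
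$$\mathcal B(a,b,c)\le g_1+g_2+g_3+\beta\sigma_l\sqrt{2a}\,\min\{1,\sqrt{2b}\}.$$
The function $2\Phi(x)-1$ is increasing and concave on $[0,\infty)$, vanishes at $0$, and exceeds $2/3$ at $x=1$. Hence $\min\{1,x\}\le\frac32(2\Phi(x)-1)$, and
$$\mathcal B(a,b,c)\le g_1+g_2+g_3+\tfrac32g_4\le\tfrac92\,G.$$
Finally, $\mathcal B(D,0,0)=(\beta+\gamma)\sigma_c\sqrt{2D}$ matches the lower bound $g_1$, which gives the stated value of $G(D,0,0,0)$. ∎
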